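# Provable Disentanglement for Non-Invertible Video Generators via Minimal Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for controllable video generation usually need the learned generator to be invertible and to fit the data exactly. Adversarial training ensures neither, and the minimal change principle is used as a safeguard: keep the number of dynamic latent variables small. We show that this safeguard fails and prove a replacement. Throughout, each real frame determines a static content and $n$ Markov motion factors that are conditionally independent given the past.

First, for every such process with positive densities and $n\ge2$, there is an exact generator of the smallest dimension in which one coordinate drives all the motion. Second, we minimize the *predictive information* of the latent prior instead. Under the standard sufficient change condition, every exact minimizer among stationary, locally Lipschitz generators with full support gives each factor its own control, with the same effect on every identity. The generator may be non-invertible and of any dimension. Third, for smooth positive dynamics on a cube satisfying a generic uniform version of that condition, we bound the control error of every measurable generator, up to finitely many symmetries of the dynamics. The bound is linear in the excess information, the Wasserstein loss and the inverse clip length, with constants independent of the generator. Different factors receive different controls once the bound is small relative to a Lipschitz constant.

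## 1 Introduction

A controllable video generator should let a user turn a head without changing the eyes or the face. Shen et al. (2025) connected this goal to nonlinear ICA. Their model, CoVoGAN, feeds a static code and a sequence of conditionally independent dynamic codes to a StyleGAN synthesis network. They support it with two ideas. The *sufficient change property* separates the motion factors, and the *minimal change principle* recommends few dynamic variables.

Their component-wise proof, like that of Yao et al. (2022), inverts the learned generator and changes variables in a density. A GAN has no encoder, however, and its synthesis network may send many codes to one frame. Its code can then store information that no frame shows, and conditional independence of the code need not say anything about the visible factors. In practice the dimension is also guessed, the fit is approximate and the clips are finite.

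We ask what a generator must minimize in order to be controllable in this situation. Our answer is the mutual information between its current code and its earlier codes. This quantity depends only on the prior, so it can be penalized without an encoder.

**The contributions** are as follows. All assume that real frames determine the true latent variables.

- Minimal dimension does not give disentanglement for any process with positive densities and at least two factors (Theorem 3.1).
- Under sufficient change, minimal predictive information gives exact, identity-independent control for regular generators of any dimension that fit exactly (Theorem 3.2).
- On a compact latent space, under a generic uniform form of sufficient change, one inequality bounds the control error of all measurable generators, up to symmetries of the dynamics (Theorem 3.3). Its linear dependence on information and on fit is optimal (Proposition 5.1).

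Section 2 sets up the problem and Section 3 states the theorems. Section 4 derives a training loss, Section 5 examines each ingredient, and Section 6 concludes. Complete proofs are in Appendix A and related work is in Appendix B.

## 2 Problem setup

### 2.1 Generating process

We use the process of Shen et al. (2025). The content $u$ is independent of a stationary Markov chain $s_t$ with $n$ components, and

$$x_t=g(u,s_t)\in\mathbb R^{n_x},\qquad p(y\mid s)=\prod_{i=1}^n p_i(y_i\mid s).$$

Here $p$ is the transition density. A *readout* is a map $r=(r^c,r^s)$ on $\mathbb R^{n_x}$ with $r(g(u,s))=(u,s)$. It gives the true factors of a frame, and the learner does not know it.

Write $\eta_i(v\mid s)=\log p_i(v\mid s)$, with primes for derivatives in $v$. Let $\pi$ be the stationary density, and put

$$\ell(s,y)=\log\frac{p(y\mid s)}{\pi(y)},\qquad I^\star=\mathbb E\,\ell(s_0,s_1)=I(s_0;s_1).$$

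### 2.2 Generators and their predictive information

**Definition 2.1 (Generator).** A generator outputs $\hat x_t=\hat g(C,Z_t)$, where $\hat g$ is measurable and the content code $C\in\mathbb R^{m_c}$ is independent of the sequence $Z_t\in\mathbb R^m$. The coordinates of $Z_t$, called *knobs*, are mutually independent given $Z_{<t}$.

**Illustration.** The dimensions and the memory are unrestricted. CoVoGAN, started from a fixed recurrent state, is an example. Noise injected independently into each frame counts as extra knobs.

**Definition 2.2 (Regular and Exact Generators).** A generator is *regular* if $\hat g$ is locally Lipschitz, $(Z_t)_{t\in\mathbb Z}$ is stationary, and both $C$ and the conditional law of $Z_0$ given $Z_{<0}$ have full support. It is *exact* if $(\hat x_t)$ and $(x_t)$ have the same law.

**Definition 2.3 (Predictive Information).** For a stationary generator, $\mathcal I=I(Z_0;Z_{<0})$. For any generator of clips $\hat x_0,\dots,\hat x_T$, let $\tau$ be an independent uniform time in $\{1,\dots,T\}$ and set

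$$\mathcal I_T=I\big(Z_\tau;\,(\tau,Z_0,\dots,Z_{\tau-1})\big).$$

The true process, viewed as a generator, has $\mathcal I=\mathcal I_T=I^\star$.

### 2.3 From identifiability to control

Control requires the map from codes to factors to have the form

$$r(\hat g(c,z))=\big(\psi(c),\phi(z)\big),\qquad \phi(z)=\big(\phi_1(z_{j_1}),\dots,\phi_n(z_{j_n})\big),\tag{1}$$

with distinct $j_1,\dots,j_n$. Knob $j_i$ then moves factor $i$ and nothing else. Since $\phi$ does not involve $c$, the same setting gives the same motion for every identity. Shen et al. observe this last property experimentally, but their proof leaves the dependence of motion on the content code unconstrained.

## 3 Theoretical analysis

### 3.1 Minimal dimension

The first two theorems take $s_t\in\mathbb R^n$ and use these assumptions.

- **E1 (Readable Frames).** The content has full support in $\mathbb R^{n_c}$. The map $g$ is locally Lipschitz and has a locally Lipschitz readout.
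- **E2 (Positive Density).** The densities $p_i$ and $\pi$ are positive and $C^3$, and $I^\star<\infty$.
- **E3 (Sufficient Change).** For every $y$, the $2n+1$ functions $1$, $\eta_i'(y_i\mid\cdot)$, $\eta_i''(y_i\mid\cdot)$ are linearly independent.

**Theorem 3.1 (Minimal Dimension Fails).** *Assume E1, E2 and $n\ge2$. Every regular exact generator has $m\ge n$. For every $\varepsilon>0$ there is one with $m=n$ such that:*

- *$Z_t$ is Markov with a smooth positive transition density;*
- *$\hat g(c,z)=g(c,h(z))$, where $h$ is smooth with everywhere invertible Jacobian;*
- *$|h(z)-h(z_1,0,\dots,0)|\le\varepsilon$ for all $z$.*

Thus the first knob determines all $n$ factors to within $\varepsilon$, whether or not E3 holds.

**Proof sketch.** The first knob travels along a dense curve and the others fill a thin tube around it. Every positive transition density is an exact mixture of short pieces of this tube.

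### 3.2 Minimal information

**Theorem 3.2 (Minimal Information Gives Control).** *Assume E1–E3. The minimum of $\mathcal I$ over regular exact generators is $I^\star$. Every minimizer, whatever its dimensions, satisfies*

$$\hat g(c,z)=g\big(\psi(c),\phi_1(z_{j_1}),\dots,\phi_n(z_{j_n})\big)\quad\text{for all }c,z,$$

*with continuous $\psi,\phi_i$ and distinct $j_1,\dots,j_n$. Given the past, $\phi(Z_t)$ has density $p(\cdot\mid\phi(Z_{t-1}))$. The other $m-n$ knobs are independent of the past.*

**Illustration of assumptions.** E3 is condition C2 of Shen et al., taken from Yao et al. (2022): differentiating a linear relation in $s$ turns it into the statement that their vectors span $\mathbb R^{2n}$. An injective regular exact generator is automatically a minimizer, because its dynamic code and the true motion determine each other once $C$ is fixed. The theorem therefore includes the invertible case.

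**Proof sketch.** At the minimum, the likelihood ratios of the prior equal those of the true process, composed with the generator. Their logarithms are additive over knobs. A four-point identity converts this into (1) without inverting the generator.

### 3.3 Approximate minimizers

Now let the motion lie in $\mathcal S=[0,1]^n$ and the content in $[0,1]^{n_c}$. For four states $a,a',b,b'$ define

$$G(s)=\log\frac{p(a\mid s)\,p(a'\mid s)}{p(b\mid s)\,p(b'\mid s)},\qquad 
\rho^2=\sum_{i=1}^n\Big[(a_i+a_i'-b_i-b_i')^2+(b_i-a_i)^2(b_i'-a_i)^2\Big].$$

We have $\rho=0$ exactly when $(b,b')$ arises from $(a,a')$ by exchanging some coordinates, and then $G=0$.

Let $\Gamma$ be the group of homeomorphisms of $\mathcal S$ that preserve the law of the chain. Let $W$ be the 1-Wasserstein distance between real and generated clips for the metric $\frac1{T+1}\sum_t|x_t-x_t'|$.

To describe edits, put $Z=Z_\tau$. For $A\subseteq\{1,\dots,m\}$, let $Z^A$ be $Z$ with the knobs in $A$ overwritten from an independent copy.

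**Theorem 3.3 (Control Error of an Arbitrary Generator).** *Assume:*

- ***S1 (Readable Frames).** The map $g$ is Lipschitz and has a Lipschitz readout into $[0,1]^{n_c}\times\mathcal S$.*
- ***S2 (Positive Density).** Each $p_i$ is smooth and positive on $[0,1]\times\mathcal S$.*
- ***S3 (Uniform Sufficient Change).** For some $\kappa>0$ and all $a,a',b,b'$, we have $\operatorname{Var}G(s)\ge\kappa\rho^2$ when $s$ is uniform on $\mathcal S$.*

*Then $\Gamma$ consists of at most $2^nn!$ maps, each a permutation followed by component-wise diffeomorphisms. There are constants $\lambda,K$, depending only on the true process, such that for every $T\ge1$ and every generator the number*

$$\Delta=\mathcal I_T-I^\star+\lambda\Big(W+\frac1T\Big)$$

*is positive and the following hold.*

*(a) There are knobs $j_1,\dots,j_n$ and measurable maps $\psi$, $\phi_i$ and $c\mapsto\gamma_c\in\Gamma$ such that, with $\phi$ as in (1),*

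$$\max_A\ \mathbb E\,\Big|\,r\big(\hat g(C,Z^A)\big)-\big(\psi(C),\gamma_C(\phi(Z^A))\big)\Big|^2\le K\Delta.\tag{2}$$

*(b) Suppose also that $\mathbb E|Z_j|\le1$ for all $j$ and that $\hat g$ is $L$-Lipschitz in each knob, with $L\ge1$. If $\Delta<1/(KL^2)$, these knobs are distinct.*

We call the left side of (2) the *control error*. When the dynamics have no symmetry, $\gamma_C$ disappears.

**Illustration of assumptions.** S3 is a global form of E3. It is equivalent to E3 for truncated Gaussian transitions with state-dependent means and variances. It holds on an open dense set of smooth positive transitions (Proposition A.4). If the real frames are perturbed by noise of mean size at most $\sigma$, the triangle inequality gives the same theorem with $W+\sigma$ in place of $W$.

**Proof sketch.** A long clip leaves little room to hide motion in the content code. The excess information then measures how far the prior is from a measure tilted by the true likelihood ratio. Exchanging knobs between two independent codes preserves a product prior, so S3 forces $\rho$ to be small for the four resulting frames. A dimension-free lemma assigns one knob to each factor, and a rigidity lemma aligns the identities.

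## 4 Approach

### 4.1 Loss

The theorems suggest adding one term to the adversarial loss:

$$\mathcal L=\lambda' W+\frac1T\sum_{t=1}^T\mathbb E\big[\log\hat p(Z_t\mid Z_{<t})-\log q(Z_t)\big].$$

Here $\hat p$ is the conditional density of the prior, which a flow-based transition module gives explicitly. The auxiliary joint density $q$ is minimized together with the generator. The second term equals $\mathcal I_T+\mathrm{KL}(\mathrm{law}(Z)\,\|\,q)$, the usual variational upper bound on mutual information (Poole et al., 2019).

### 4.2 Relationship between loss and theorem

**Corollary 4.1.** *Assume S1–S3.*

*(i) If $\lambda'\ge\lambda$, every generator whose loss is within $\varepsilon$ of the infimum over all generators and all $q$ has control error at most $K(\varepsilon+\lambda/T)$.*

*(ii) There is a bounded 1-Lipschitz critic, depending only on $T$ and the true process, with the following property. Take any critic class $\mathcal D$ containing it and $N$ independent training clips, and let $\hat d=\sup_{f\in\mathcal D}(\mathbb E_{\rm gen}f-\mathbb E_{\rm train}f)$. With probability at least $1-\beta$, Theorem 3.3(a) holds for all generators simultaneously, with $W$ replaced by $\hat d+\sqrt{\log(1/\beta)/N}$.*

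The learner needs neither $n$ nor $I^\star$, and no measure of generator complexity appears.

## 5 Ablation study

The ablations in this section are mathematical examples.

**Proposition 5.1 (The Linear Rate Is Optimal).** *Assume S1–S3. For all small $\varepsilon>0$ and all $T$, there are two generators whose control error is at least $\varepsilon/12$ for every choice of maps in (2). One has $\mathcal I_T=I^\star$ and $W=O(\varepsilon)$. The other has $W=0$ and $\mathcal I_T\le I^\star+O(\varepsilon)$.*

**Without the clip-length term.** Store the whole clip in $C$ and let $Z_t=t$. Then $W=0$ and $\mathcal I_T=\log T$, which is below $I^\star$ when $T<e^{I^\star}$. Some dependence on $T$ is therefore necessary.

**Without the Lipschitz bound.** A Borel isomorphism packs all factors into one knob, with $W=0$ and $\mathcal I_T=I^\star$. Part (b) thus needs a restriction on the generator.

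**Without the symmetries.** Applying a nontrivial $\gamma\in\Gamma$ for half of the content codes of the true model changes neither $W$ nor $\mathcal I_T$.

**With E3 in place of S3.** Let $n=1$ and

$$p(y\mid s)\propto\exp\big(\alpha_1(s)y+\alpha_2(s)\cos4\pi y+\alpha_3(s)\sin4\pi y\big),$$

with $1,\alpha_1,\alpha_2,\alpha_3$ linearly independent. E3 holds. Write $y=B/2+V$ with $B\in\{0,1\}$ and $V\in[0,\frac12)$. Then $B$ and $V$ are conditionally independent knobs with $W=0$ and $\mathcal I_T=I^\star$, yet neither determines $y$.

## 6 Conclusion

When real frames determine the latent factors and the dynamics change sufficiently, minimal predictive information can replace invertibility of the generator. Minimal dimension cannot.

**Limitations.** The true motion must be first-order Markov and independent of the content. The constants are not explicit, and the clock example shows that highly predictable motion requires long clips. We do not prove that the rate $1/T$ is optimal, analyze optimization, or report experiments.

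## Appendix A. Identifiability theory

### A.1 Notation

Put $h_c=r^s\circ\hat g(c,\cdot)$ and $u_c=r^c\circ\hat g(c,\cdot)$. For a set $A$ of knobs with complement $B$, let $\sigma_A$ exchange the $A$-coordinates of two codes $z,z'$. The *rectangle* of a function $f$ is

$$a=f(z),\qquad a'=f(z'),\qquad b=f(z_A',z_B),\qquad b'=f(z_A,z_B').$$

For $F\in C^2(\mathbb R)$ and real $a,a',b,b'$, the fundamental theorem of calculus gives

$$F(a)+F(a')-F(b)-F(b')=\overline{F'}\,(a+a'-b-b')+\overline{F''}\,(b-a)(b'-a).\tag{3}$$

Here $\overline{F'}$ is the average of $F'$ between $b+b'-a$ and $a'$, and $\overline{F''}=\int_0^1\!\int_0^1F''(a+v(b-a)+w(b'-a))\,dv\,dw$.

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Under E2 and E3, every $y$ has a neighborhood in which any four states with $G$ constant satisfy $\rho=0$.*

*Proof.* By E3, the functions $1,\eta_i'(y_i\mid\cdot),\eta_i''(y_i\mid\cdot)$ are linearly independent on some finite set of states. Apply (3) to each $\eta_i(\cdot\mid s)$. If the four states are near $y$, the functions $1,\overline{\eta_i'},\overline{\eta_i''}$ remain independent on that set. If $G$ is constant, all coefficients in (3) therefore vanish. ∎

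Fix a regular exact generator, and let $\mu$ be the law of $Z_0$.

**Step 1: each identity has the true motion law.** The true chain is ergodic because its transition density is positive. Take a countable measure-determining family of bounded continuous functions of finitely many consecutive states. Along $(h_C(Z_t))$, their time averages converge almost surely to their true means.

Condition on $C=c$. Stationarity and bounded convergence show that $(h_c(Z_t))$ has the law of $(s_t)$ for almost every $c$. By continuity this holds for every $c$.

Also $u_C(Z_0)=u_C(Z_{-1})$ almost surely, and $(C,Z_{-1},Z_0)$ has full support. Hence $u_c(z)=\psi(c)$ for a continuous $\psi$.

**Step 2: the equality case.** Let $H=Z_{<0}$ and let $Q_H$ be the conditional law of $Z_0$. Since $h_c$ sends $\mu$ to $\pi$,

$$\tilde Q^c_H(dz)=e^{\ell(h_c(Z_{-1}),h_c(z))}\mu(dz)$$

is a probability measure. If $\mathcal I<\infty$, splitting the logarithm gives

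$$\mathcal I=I^\star+\mathbb E\,\mathrm{KL}(Q_H\|\tilde Q^c_H).$$

So $\mathcal I\ge I^\star$, and the true model attains the bound.

Now assume equality. For each $c$ we have $Q_H=\tilde Q_H^c$ almost surely. Continuity and full support imply that

$$\ell(h_c(w),h_c(z))\ \text{ does not depend on }c,\quad\text{for all }w,z.\tag{4}$$

**Step 3: one knob per factor.** Fix $c$. Each $Q_H$ is a product measure, so $Q_H^{\otimes2}$ is invariant under $\sigma_A$. The density ratio of two such measures is then invariant as well. For every rectangle of $h_c$, this says that $G(h_c(w))$ does not depend on $w$, first almost everywhere and then everywhere by continuity. The range of $h_c$ is dense, so $G$ is constant.

By Lemma A.1, every sufficiently small rectangle near a given code has $\rho=0$. Let $f$ be a component of $h_c$. Subdividing an arbitrary rectangle and summing shows that $a+a'-b-b'=0$ for all rectangles of $f$. Hence $f(z)=\sum_jf_j(z_j)$.

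Suppose two summands were nonconstant. At a code where neither is locally constant, there would be arbitrarily small rectangles with $(b-a)(b'-a)\ne0$. This is impossible. Since $f(Z_0)$ has a density, exactly one summand is nonconstant, and we may write $h_{c,i}(z)=\phi_{c,i}(z_{j_i})$.

Nonconstancy in a given knob is an open condition on $c$. Thus $j_i$ is locally constant in $c$, and hence constant. If two factors shared a knob, their joint law would lie on a locally Lipschitz plane curve, which has area zero. So the $j_i$ are distinct.

**Step 4: all identities agree.** Suppose $h_{c_0}(z)=h_{c_0}(z')$ for some $c_0$. By (4), $\ell(\cdot,h_c(z))=\ell(\cdot,h_c(z'))$ for every $c$. The set of $c$ with $h_c(z)=h_c(z')$ is closed, and it is open by Lemma A.1 applied with $a'=b'=a$. It is therefore all of $\mathbb R^{m_c}$.

Fix $i$ and put $\phi_i=\phi_{0,i}$. The maps $\phi_{c,i}$ have the same level sets. Their ranges are dense intervals, hence all of $\mathbb R$. So $\phi_{c,i}=\theta_c\circ\phi_i$ for a bijection $\theta_c$.

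The restriction of $\phi_i$ to a compact interval is a quotient map onto its image, and every compact interval lies in such an image. Hence $\theta_c$ is continuous, and so monotone. It is increasing, because a nonzero difference $\phi_{c,i}(v)-\phi_{c,i}(v')$ cannot vanish as $c$ varies. It also preserves the $i$th marginal of $\pi$, whose distribution function is strictly increasing. Thus $\theta_c$ is the identity.

This proves (1). The identity $\hat g=g\circ r\circ\hat g$ holds almost surely, and so everywhere.

Finally, $Q_H=e^{\ell(\phi(Z_{-1}),\phi(z))}\mu$, which gives the stated transition law. This density involves only the selected knobs. The conditional law of the other knobs given the selected ones is therefore the same for all $H$, and it equals their marginal because $Q_H$ is a product. ∎

### A.3 Proof of Theorem 3.1

Step 1 above does not use E3. It gives a locally Lipschitz map on $\mathbb R^m$ that sends $\mu$ to a density on $\mathbb R^n$, so $m\ge n$.

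**The tube.** Let $(y_k,r_k)_{k\in\mathbb Z}$ list all pairs of a rational point of $\mathbb R^n$ and a rational radius in $(0,\varepsilon/\sqrt n)$. Since $n\ge2$, there is a smooth curve $\zeta$ with nonvanishing derivative such that

$$\zeta(v)=y_k+r_k(v-5k)e_1\qquad\text{for }|v-5k|\le2.$$

Since $SO(n-1)$ is connected, it has a smooth, positively oriented orthonormal normal frame $N(v)$ equal to $(e_2,\dots,e_n)$ on these intervals. Put

$$\tilde h(v,w)=\zeta(v)+\theta(v)N(v)w.$$

Its Jacobian determinant is $\theta^{n-1}\det(\zeta'+\theta N'w,\,N)$. Choose a smooth width $0<\theta<\varepsilon/\sqrt n$ that equals $r_k$ for $|v-5k|\le1$ and is sufficiently small on each $[5k+2,5k+3]$. The determinant is then positive on $\mathbb R\times[-1,1]^{n-1}$. The map

$$h(z)=\tilde h(z_1,\tanh z_2,\dots,\tanh z_n)$$

has the required properties.

**The mixture.** Let $\beta$ be the density of the hyperbolic tangent of a standard Gaussian. It is smooth on $\mathbb R$ and positive exactly on $(-1,1)$. For $l\in\mathbb Z$, let $b_l$ be the density of $\tilde h(l+U_1,U_2,\dots,U_n)$, where the $U_i$ are independent with density $\beta$. Each $b_l$ is continuous with compact support, because $\tilde h$ is a local diffeomorphism there. Moreover $b_{5k}$ is the product bump with center $y_k$ and radius $r_k$.

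We construct smooth functions $\alpha_l>0$ with

$$p(y\mid s)=\sum_l\alpha_l(s)\,b_l(y).\tag{5}$$

Maintain a continuous positive residual $R(s,y)$, initially $p(y\mid s)$. Let $B_M$ be the closed ball of radius $M$ in $\mathbb R^{2n}$. Stage $M=1,2,\dots$ has two parts.

First take the $M$th integer $l$ in an enumeration of $\mathbb Z$. Subtract $\alpha(s)b_l(y)$, with $\alpha$ smooth, positive and small enough to keep $R$ positive. This is possible because $b_l$ has compact support.

Next let $t=\frac12\min(1/M,\min_{B_{M+2}}R)$ and $F=\chi\cdot(R-t)$, where the cutoff $0\le\chi\le1$ equals one on $B_M$ and is supported in $B_{M+1}$. Mollify $F$ in $s$, convolve it in $y$ with the bump of a small, previously unused rational radius, and take a Riemann sum on a rational grid. This gives a finite sum $\sum_k\alpha_k'(s)b_{5k}(y)$ with smooth nonnegative coefficients, supported in $B_{M+2}$ and at uniform distance less than $t$ from $F$. Subtract it. The residual stays positive and is now at most $1/M$ on $B_M$.

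Each index receives at most two contributions, one of them strictly positive. This proves (5).

**The prior.** The function $q(v\mid s)=\sum_l\alpha_l(s)\beta(v-l)$ is smooth and positive, and it integrates to one by (5). Draw $Z_{t,1}$ from $q(\cdot\mid h(Z_{t-1}))$ and the other knobs as independent standard Gaussians. By (5), $h(Z_t)$ has conditional density $p(\cdot\mid h(Z_{t-1}))$. Drawing the conditioning state from $\pi$ gives a stationary law. Take $C$ distributed as $u$. ∎

### A.4 Two stability lemmas

**Lemma A.2.** *Let $Q$ be a product measure on $\mathbb R^m$ and let $f$ take values in $[0,1]$, with variance $V$. Suppose that for every $A$ the rectangle of $f$ under $Q^{\otimes2}$ satisfies*

$$\mathbb E\big[(a+a'-b-b')^2+(b-a)^2(b'-a)^2\big]\le\delta.$$

*Then $V\,\|f-\mathbb E[f\mid z_j]\|_2^2\le20\delta$ for some $j$.*

*Proof.* We may assume $V>\delta/2$. Write the orthogonal decomposition $f=\mathbb Ef+f_A+f_B+R$, where $f_A=\mathbb E[f\mid z_A]-\mathbb Ef$ has variance $V_A$, and likewise for $B$. The four values of $R$ in a rectangle are orthogonal, so $4\|R\|_2^2\le\delta$.

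Let $D_A=f_A(z'_A)-f_A(z_A)$ and $D_B=f_B(z'_B)-f_B(z_B)$. They are within $\sqrt\delta$ in $L^2$ of $b-a$ and $b'-a$, and all four differences are bounded by one. Hence $\|D_AD_B\|_2\le3\sqrt\delta$, and independence gives $4V_AV_B\le9\delta$. Since $V_A+V_B\ge V/2$,

$$\min(V_A,V_B)\le9\delta/V.$$

Let $j$ be the least index for which $A=\{1,\dots,j\}$ has $V_A\ge V_B$. Applying the last bound at $j$ and at $j-1$ shows that $f$ is within squared distance $10\delta/V$ of both $\mathbb E[f\mid z_{\le j}]$ and $\mathbb E[f\mid z_{\ge j}]$. The product of these two orthogonal projections is $\mathbb E[\,\cdot\mid z_j]$, and its squared error is at most the sum of theirs. ∎

From now on assume S1–S3. The letter $K$ denotes constants that depend only on the true process and may change between lines.

Fix an integer $k_0>n/2+2$. For signed measures on $\mathcal S$, let $\|\cdot\|$ be the norm dual to the Sobolev space $H^{k_0}(\mathcal S)$. It is a Hilbert norm, it is weakly continuous on probability measures, and the Dirac mass $\boldsymbol\delta_y$ is Lipschitz in $y$ for this norm.

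**Lemma A.3.** *The group $\Gamma$ has the form stated in Theorem 3.3. For a probability measure $\omega$ on $\mathcal S^2$ with marginals $\omega^1,\omega^2$, put*

$$D(\omega)=\iint|\ell(s',y')-\ell(s,y)|^2\,d\omega(s,s')\,d\omega(y,y')+\|\omega^1-\pi\|^2+\|\omega^2-\pi\|^2.$$

*Then $\min_{\gamma\in\Gamma}\int|y'-\gamma(y)|^2d\omega\le KD(\omega)$.*

*Proof.* **An embedding.** By S3 with $a'=b'$, the quotients $(\ell(\cdot,y)-\ell(\cdot,y'))/|y-y'|$ are bounded away from zero in $L^2(\pi)$. They form a precompact set. So there is a finite vector $w$ of polynomials such that

$$\Phi(y)=\int w(s)\ell(s,y)\,\pi(ds)\quad\text{satisfies}\quad|\Phi(y)-\Phi(y')|\ge|y-y'|/K.$$

In particular $\Phi$ is a smooth embedding.

**The group.** A homeomorphism $\gamma$ lies in $\Gamma$ exactly when it preserves $\pi$ and $\ell$. In that case $\Phi(\gamma(y))=\int w(\gamma(s))\ell(s,y)\pi(ds)$ is smooth, so $\gamma$ is smooth.

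Every rectangle of $\gamma$ has constant $G$, and hence $\rho=0$. Lemma A.2 with $\delta=0$ shows that each component of $\gamma$ depends on one coordinate. By bijectivity these coordinates form a permutation and the components are monotone. They transport marginals of $\pi$ to marginals of $\pi$, so the permutation and the orientations determine $\gamma$.

**The zero set.** If $D(\omega)=0$, then $\ell(s,y)=\ell(s',y')$ on the support of $\omega\otimes\omega$. Since $y\mapsto\ell(\cdot,y)$ is injective, the support of $\omega$ is the closed graph of a bijection. That bijection belongs to $\Gamma$.

**Linear growth.** Suppose the inequality fails, and take a sequence for which the ratio of the left side to $D$ tends to infinity. A subsequence converges weakly to the graph of some $\gamma\in\Gamma$. Apply $\gamma^{-1}$ to the second coordinate, which changes $D$ by a bounded factor. We obtain measures $\omega_k$ with

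$$0<t_k^2:=\int|y'-y|^2d\omega_k\to0,\qquad D(\omega_k)=o(t_k^2).$$

Integrating $w(s)[\ell(s',y')-\ell(s,y)]$ against $d\omega_k(s,s')$ gives a function

$$E_k(y,y')=\Phi_k(y')-\Phi_k(y)+t_k\Xi_k(y')$$

of norm $o(t_k)$ in $L^2(\omega_k)$, where

$$\Phi_k(y)=\int w(s)\ell(s,y)\,d\omega_k,\qquad \Xi_k(y)=\frac1{t_k}\int w(s)[\ell(s',y)-\ell(s,y)]\,d\omega_k.$$

We have $\Phi_k\to\Phi$ smoothly. The $\Xi_k$ are bounded in every $C^l$, so along a subsequence they converge smoothly to some $\Xi$.

For large $k$ it follows that $|y'-y|\le K(t_k+|E_k|)$. Hence $|y'-y|^2$ has norm $o(t_k)$ in $L^2(\omega_k)$. Taylor's formula now gives

$$y'-y=t_k\,\xi(y)+o(t_k)\quad\text{in }L^2(\omega_k),$$

where $\xi=-(\nabla\Phi)^+\Xi$ is smooth and $(\nabla\Phi)^+$ is the left pseudoinverse. Passing to the limit in the definitions of $t_k$ and $D(\omega_k)$ yields

$$\int|\xi|^2d\pi=1,\qquad \xi(s)\cdot\nabla_s\ell+\xi(y)\cdot\nabla_y\ell=0,\qquad\int\xi\cdot\nabla f\,d\pi=0\ \text{ for all smooth }f.$$

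Differentiate the middle identity in $y_j$ and $y_l$ with $j\ne l$. We find that

$$\sum_i(\partial_j\partial_l\xi_i)\,\eta_i'+(\partial_l\xi_j)\,\eta_j''+(\partial_j\xi_l)\,\eta_l''$$

is constant in $s$. S3 implies E3 at interior points (Proposition A.4), so $\partial_l\xi_j=0$. Each $\xi_j$ thus depends only on $y_j$, and $\xi$ is a gradient. The first and third identities now contradict each other. ∎

### A.5 Proof of Theorem 3.3

We may assume that $\mathcal I_T$ and $W$ are finite. Put $H=(\tau,Z_0,\dots,Z_{\tau-1})$ and $Z^-=Z_{\tau-1}$. Let $Q_H$ be the conditional law of $Z$, which is a product measure. The laws $\mu,\mu^-$ of $Z,Z^-$ differ by at most $1/T$ in total variation. Let $\nu_c,\nu_c^-$ be their images under $h_c$, and define

$$\tilde Q_H^c(dz)=\frac{e^{\ell(h_c(Z^-),h_c(z))}}{N_c(h_c(Z^-))}\,\mu(dz),\qquad N_c(s)=\int e^{\ell(s,y)}\nu_c(dy).$$

These densities lie in $[1/K,K]$. The proof tracks three errors:

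$$k_c=\mathbb E\,\mathrm{KL}(Q_H\|\tilde Q_H^c),\qquad e_c=\|\nu_c-\pi\|^2+\|\nu_c^--\pi\|^2,\qquad d_c=\mathbb E|u_c(Z)-u_c(Z^-)|^2.$$

**Step 1: one critic bounds all three.** For every $c$,

$$\mathcal I_T=k_c+\mathbb E\,\ell(h_c(Z^-),h_c(Z))-\mathbb E\log N_c(h_c(Z^-)).\tag{6}$$

The kernel $e^\ell$ integrates to one against $\pi$ in either variable. Using $\log x\le x-1$ and smoothness,

$$\mathbb E\log N_c(h_c(Z^-))\le\iint e^\ell\,d(\nu_c^--\pi)\,d(\nu_c-\pi)\le K_0e_c.$$

For a clip with readouts $(v_t,y_t)$, define

$$\Psi=\Big\|\frac1T\sum_{t=1}^T\boldsymbol\delta_{y_t}-\pi\Big\|^2+\Big\|\frac1T\sum_{t=1}^T\boldsymbol\delta_{y_{t-1}}-\pi\Big\|^2,$$

$$f^\star=(K_0+1)\Psi+\frac1T\sum_{t=1}^T\big[|v_t-v_{t-1}|^2-\ell(y_{t-1},y_t)\big].$$

Jensen's inequality, conditionally on $C$, gives $\mathbb Ee_C\le\mathbb E_{\rm gen}\Psi$. Therefore

$$\delta:=\mathbb E[k_C+e_C+d_C]+\frac1T\ \le\ \mathcal I_T+\mathbb E_{\rm gen}f^\star+\frac1T.\tag{7}$$

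The true transition density is bounded below, so $\mathbb E\langle\boldsymbol\delta_{s_0}-\pi,\boldsymbol\delta_{s_t}-\pi\rangle$ decays geometrically in $t$. It follows that $\mathbb E_{\rm real}\Psi\le K/T$ and

$$\mathbb E_{\rm real}f^\star\le-I^\star+K/T.\tag{8}$$

The function $f^\star$ is bounded and Lipschitz, uniformly in $T$. For large enough $\lambda$, (7) and (8) give $\delta+W\le\Delta$. We prove (a) with $\delta$ in place of $\Delta$. The control error is bounded, so we may assume that $\delta$ is below a small fixed constant.

**Step 2: a product reference measure.** Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is at most $\mathrm{KL}(P\|P')$ and is subadditive over products. For $0\le f\le1$,

$$\mathbb E_Pf\le2\mathbb E_{P'}f+2\,\mathrm{Hel}^2(P,P').\tag{9}$$

Write $P\approx P'$ if $\mathbb E_Pf\le K(\mathbb E_{P'}f+\delta)$ for all such $f$, and also with $P$ and $P'$ exchanged.

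Choose $c_0$ with $k_{c_0}+e_{c_0}\le\delta$. Then choose a history $H_0$ such that the product measure $Q=Q_{H_0}$ has $\mathrm{KL}(Q\|\tilde Q_{H_0}^{c_0})\le\delta$. By (9), $\mu\approx Q$ and $\mu^{\otimes2}\approx Q^{\otimes2}$. Since $\sigma_A$ preserves $Q^{\otimes2}$,

$$\mathrm{law}(Z^A)\approx Q\approx\mu,\quad\text{uniformly in }A.\tag{10}$$

**Step 3: one knob per factor.** Fix $A$. Put $M=\mu^{\otimes2}$ and write $(\tilde Q_H^{c_0})^{\otimes2}=w_HM$. Let $\theta$ be the density of the absolutely continuous part of $(\sigma_A)_*M$ with respect to $M$. Invariance of $Q_H^{\otimes2}$ and the triangle inequality give

$$\int\Big(\sqrt{w_H}-\sqrt{(w_H\circ\sigma_A)\,\theta}\Big)^2dM\le8\,\mathrm{KL}(Q_H\|\tilde Q_H^{c_0}).$$

Divide the integrand by $w_H\circ\sigma_A\ge1/K$ and average over $H$. Because $\theta$ does not depend on $H$,

$$\int\operatorname{Var}_H\sqrt{w_H/(w_H\circ\sigma_A)}\;dM\le K\delta.$$

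The ratio lies in $[1/K,K]$, so the same bound holds for its logarithm. Up to a term independent of $H$, that logarithm is $G(h_{c_0}(Z^-))$, where $G$ belongs to the rectangle of $h_{c_0}$.

By (3), after extending each $\eta_i$ smoothly, $\|G\|_{C^{k_0}}\le K\rho$. Together with S3, and for small $\delta$, this gives

$$\operatorname{Var}_{\nu_{c_0}^-}G\ \ge\ \operatorname{Var}_\pi G-K\sqrt\delta\,\rho^2\ \ge\ \rho^2/K.$$

Thus $\int\rho^2dM\le K\delta$, and so $\int\rho^2dQ^{\otimes2}\le K\delta$ for every $A$.

Each component of $h_{c_0}$ has variance at least $1/K$ under $\mu$, since $e_{c_0}\le\delta$. Applying $M\approx Q^{\otimes2}$ to $(a_i-a_i')^2$ gives the same under $Q$. Lemma A.2 now provides knobs $j_i$ and maps $\phi_i=\mathbb E_Q[h_{c_0,i}\mid z_{j_i}]$ with squared error at most $K\delta$ under $Q$. By (10),

$$\int|h_{c_0}-\phi|^2d\mu\le K\delta.\tag{11}$$

**Step 4: the other identities.** For every $c$, the triangle inequality through $Q_H$ gives

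$$\mathbb E\,\mathrm{Hel}^2(\tilde Q_H^c,\tilde Q_H^{c_0})\le2(k_c+\delta).$$

The densities lie in $[1/K,K]$, and $|\log N_c|\le K\sqrt{e_c}$. Therefore

$$\iint\big|\ell(h_c(w),h_c(z))-\ell(h_{c_0}(w),h_{c_0}(z))\big|^2\,\mu^-(dw)\,\mu(dz)\le K(k_c+e_c+\delta).$$

Replacing $\mu^-$ by $\mu$ costs at most $K/T\le K\delta$. Apply Lemma A.3 to the law of $(h_{c_0}(Z),h_c(Z))$, and let $\gamma_c$ be the first minimizer in a fixed listing of $\Gamma$. Averaging over $c$ and using (11),

$$\mathbb E\,|h_C(Z)-\gamma_C(\phi(Z))|^2\le K\delta.$$

**Step 5: content and edits.** By (9) and $\tilde Q_H^c\ge\mu/K$,

$$\mathbb E\int|u_c(z)-u_c(Z^-)|^2\mu(dz)\le K(d_c+k_c).$$

With $\psi(c)=\int u_c\,d\mu$, the left side is at least $\int|u_c-\psi(c)|^2d\mu$. This proves (2) for $A=\emptyset$. For general $A$, apply (10) to the error averaged over $C$, which is a bounded function of the code. Part (a) follows.

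**Step 6: distinct knobs.** For large $K$, the hypothesis of (b) makes $\delta$ small, so the construction above applies. Each $\phi_i$ is $KL$-Lipschitz, being an average over the other knobs.

Suppose $j_i=j_{i'}=j$ with $i\ne i'$. Let $\Sigma_0$ be the set of states $y$ with $(y_i,y_{i'})\in(\phi_i,\phi_{i'})([-2,2])$, and let $\Sigma=\bigcup_{\gamma\in\Gamma}\gamma(\Sigma_0)$. The curve has length at most $KL$. For $t\le1$, the $t$-neighborhood of $\Sigma$ therefore has $\pi$-measure at most $KLt$.

The point $\gamma_C(\phi(Z))$ lies in $\Sigma$ with probability at least $1/2$. Its law is within Wasserstein distance $K(\sqrt\delta+W)\le K\sqrt\Delta$ of $\pi$. Hence

$$\tfrac12\le KLt+K\sqrt\Delta/t.$$

Taking $t=1/(4KL)$ gives $\Delta\ge1/(K'L^2)$, which proves (b). ∎

### A.6 Proofs of Corollary 4.1 and Proposition 5.1

*Corollary 4.1.* The true model with $q=\pi$ has loss $I^\star$. A generator within $\varepsilon$ of the infimum therefore has $\mathcal I_T+\lambda W\le I^\star+\varepsilon$, which gives (i).

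For (ii), take $\lambda$ in Theorem 3.3 larger than both $2\|f^\star\|_\infty$ and the Lipschitz constant of $f^\star$, and use the critic $f^\star/\lambda$. By Hoeffding's inequality, with probability at least $1-\beta$,

$$\mathbb E_{\rm train}f^\star\le\mathbb E_{\rm real}f^\star+\lambda\sqrt{\log(1/\beta)/N}.$$

This event does not involve the generator. On it, (7) and (8) bound $\delta$ as required, and part (a) was proved in terms of $\delta$. ∎

*Proposition 5.1.* Let $C=u$. Use knobs $Z_1,\dots,Z_n$, a switch $B\sim\mathrm{Bernoulli}(\varepsilon)$ and a spare knob $V$ uniform on $[0,1]$. The last two are drawn afresh in each frame. Render the state $Y$, where $Y_1=V$ if $B=1$, $Y_1=Z_1$ otherwise, and $Y_i=Z_i$ for $i>1$.

In the first generator, $(Z_1,\dots,Z_n)$ follows the true chain. Then $\mathcal I_T=I^\star$ and $W=O(\varepsilon)$.

In the second, draw $Z_{t,1}$ from $(p_1(\cdot\mid Y_{t-1})-\varepsilon)/(1-\varepsilon)$ and each other $Z_{t,i}$ from $p_i(\cdot\mid Y_{t-1})$, starting with $Y_{-1}\sim\pi$. Then $Y$ follows the true chain, so $W=0$. The conditional density of the first $n$ knobs is uniformly within $O(\varepsilon)$ of $p(\cdot\mid Y_{t-1})$. Its mean divergence from $\pi$, which bounds $\mathcal I_T$, is therefore $I^\star+O(\varepsilon)$.

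Given $C$, the prediction of $Y_1$ in (2) uses a single knob. If that knob is not $V$, the error is at least $\varepsilon\operatorname{Var}V=\varepsilon/12$. If it is $V$, the error is at least $(1-\varepsilon)\operatorname{Var}Z_1$, which is larger for small $\varepsilon$. ∎

### A.7 Discussion of assumptions

**Proposition A.4.** *Among transitions satisfying S2:*

1. *S3 implies E3 at interior points.*
2. *S3 and E3 are equivalent when $\eta_i(v\mid s)=\alpha_i(s)v+\beta_i(s)v^2+\chi_i(s)$.*
3. *S3 holds on an open dense set in the $C^\infty$ topology.*

*Proof.* (1) Given coefficients $\xi_i,\zeta_i$, not all zero, take

$$a=y,\qquad b_i=y_i+t\zeta_i,\qquad b_i'=y_i+t,\qquad a_i'=b_i+b_i'-a_i+t^2\xi_i.$$

Then $\rho/t^2$ is a positive constant. By (3), $G/t^2\to\sum_i(\xi_i\eta_i'+\zeta_i\eta_i'')$ uniformly as $t\to0$. S3 shows that this limit is not constant.

(2) Here E3 says that $1$, the $\alpha_i$ and the $\beta_i$ are linearly independent. By (3) for $F(v)=v^2$, the function $G$ is a combination of the $\alpha_i$ and $\beta_i$ whose coefficient vector has norm at least $\rho/K$. This gives S3, and (1) gives the converse.

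(3) By (3), a perturbation of the $\eta_i$ of size $t$ in $C^2$ changes $G$ by at most $Kt\rho$. So S3 is open.

For density, approximate the $\eta_i$ by polynomials of degree at most $d$. Add $t(\alpha_i(s)v+\beta_i(s)v^2)$, where the $2n$ polynomials $\alpha_i,\beta_i$ are orthonormal and orthogonal to all polynomials of degree at most $d$. Then renormalize. The normalizers cancel in $G$, and orthogonality gives $\operatorname{Var}G\ge t^2\rho^2/K$. ∎

## Appendix B. Related works

### B.1 Disentanglement and nonlinear ICA

The generating process and the question come from Shen et al. (2025). Sufficient change conditions were developed by Hyvärinen et al. (2019), Khemakhem et al. (2020) and Yao et al. (2022), all for injective learned maps. The invariance argument for content follows von Kügelgen et al. (2021) and Shen et al.

Several works relax part of this setting. Shrestha and Fu (2025) identify content and style blocks with overestimated dimensions, using sparsity and an injective map. Simon et al. (2024) separate static and dynamic blocks with an invertible flow. Kivva et al. (2022) weaken injectivity for piecewise affine decoders with Gaussian mixture priors. Chen et al. (2024) allow a non-invertible true mixing whose latent variables can be recovered from several frames, which is complementary to our setting.

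Approximate identifiability has been studied for contrastive learning (Lyu and Fu, 2022), for nearly isometric mixing (Buchholz and Schölkopf, 2024) and for learned encoders (Nelson et al., 2026). Wu (2026) obtains Wasserstein stability with a qualitative modulus in a class of bounded complexity. We know of no earlier component-wise bound that is uniform over measurable, non-invertible generators of all dimensions.

### B.2 Information and stability

Predictive information is due to Bialek et al. (2001), and its one-step form is the active information storage of Lizier et al. (2012). Minimal predictive states and the past-future bottleneck compress observed histories (Shalizi and Crutchfield, 2001; Creutzig et al., 2009). The penalty here acts on the prior of a generator.

The equality case in Theorem 3.2 is an instance of the link between information and sufficiency (Kullback and Leibler, 1951). Identity (6) is the tilting identity behind variational bounds on mutual information (Poole et al., 2019). Lemma A.2 is in the spirit of Friedgut, Kalai and Naor (2002). The functional in Lemma A.3 is a Gromov–Wasserstein distortion (Mémoli, 2011). Ahuja et al. (2022) identified symmetries of the dynamics as a source of ambiguity.
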